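# BEST ENTROPY ESTIMATES ON THE CIRCLE: EXACT CONVERGENCE EXPONENTS FOR DENSITIES BETWEEN TWO POSITIVE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong rotundity implies that best entropy estimates formed from Fourier coefficients converge in $L_1$. We determine how far this can be improved for densities on the circle satisfying $0<\delta\le\bar x\le M$. Let $\theta\in(0,\pi/2)$ solve $\theta+\cot\theta=\frac\pi2\frac{M+\delta}{M-\delta}$. The Boltzmann–Shannon estimates converge in $L_s$ for every such density if and only if $s<1+\pi/\theta$, and their largest possible uniform norm at order $n$ is $n^{\theta/\pi+o(1)}$. For nonnegative minimum $L_p$-norm estimates, the condition is $s<1+(p+1)\pi/(2\theta)$. Both results rest on a threshold common to all differentiable, strongly rotund entropies on the half-line: the dual solutions converge in $L_q$ for every such density if and only if $q<\pi/(2\theta)$. Divergence at the critical exponents occurs for a density that is continuous except at one point.

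**Key words.** strongly rotund, maximum entropy method, trigonometric moments, mean convergence, superharmonic majorant

**AMS subject classifications.** primary 42A70, 90C25; secondary 30H10, 94A17

**1. Introduction.** Write $\mathcal T_n$ for the real trigonometric polynomials of degree at most $n$. A density $\bar x$ on the circle $\mathbb T$ can be estimated from its first Fourier coefficients by the solution $x_n$ of

$$(P_n)\qquad \inf\Big\{\int\phi(x)\ \Big|\ x\in L_1,\ \int(x-\bar x)y=0\text{ for all }y\in\mathcal T_n\Big\}.$$

Borwein and Lewis [7, Theorems 2.9(ii) and 3.8] proved that the objective is strongly rotund when the conjugate $\phi^*$ is differentiable on all of $\mathbb R$, and that consequently $\|x_n-\bar x\|_1\to0$ whenever $\int\phi(\bar x)<\infty$. Their examples include the following integrands, taken to be $+\infty$ for $u<0$:

$$\phi_1(u):=u\log u-u,\qquad \phi_p(u):=u^p/p\quad(1<p<\infty).$$

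The first gives the Boltzmann–Shannon estimates, since the linear term does not affect $x_n$. For the second, they also obtain convergence in $L_p$.

We ask which stronger norms are available when $0<\delta\le\bar x\le M$. In the theory of [7] this is the favourable case, since the objective then has a subgradient at $\bar x$. The linear problem is also encouraging. If $\phi(u)=u^2/2$ on the whole line, then $x_n$ is the Fourier partial sum, and it converges in every $L_s$ with $s<\infty$.

For the entropies above, however, there is a finite critical exponent. Given $0<\lambda<1$, let $\theta=\theta(\lambda)$ be the unique root in $(0,\pi/2)$ of

$$\theta+\cot\theta=\frac\pi2\cdot\frac{1+\lambda}{1-\lambda},\tag{1.1}$$

and put

$$q_*:=\frac{\pi}{2\theta},\qquad s_*:=1+(p+1)q_*.\tag{1.2}$$

Take $\lambda=\delta/M$ and $\phi=\phi_p$, where $1\le p<\infty$. We prove that *$x_n\to\bar x$ in $L_s$ for all $\bar x$ between $\delta$ and $M$ if and only if $s<s_*$*. For the Boltzmann–Shannon entropy, $s_*$ is about $15.3$ when $\lambda=1/2$ and about $5.6$ when $\lambda=1/10$. The number $q_*$ is the corresponding threshold for the dual solutions. It is the same for every integrand satisfying the assumptions of §2.

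Convergence in $L_1$ is also studied in [5], [6] and [13], and [8] treats vector-valued integrands. Stronger conclusions, including uniform convergence, are obtained in [3], [4] and [5] by assuming smoothness of the density. The closest work on rough densities that we know concerns Steklov's problem on the size of orthonormal polynomials [12], [2]. Up to sign, their squared moduli are the dual solutions for Burg's entropy, which is not strongly rotund and is not covered here. For weights bounded above and below, power growth is established in [9]. For Muckenhoupt weights, [1] gives the limiting behaviour of a critical $L_p$ exponent. These results suggest that a threshold should exist in our problem, but we do not use them.

Section 2 relates the primal and dual solutions. Section 3 solves an obstacle problem in the plane, whose value at the origin is $\theta$. In §4 this confines an analytic function built from the dual solution to a sector, which yields convergence. Sector estimates are classical [14], and the use of an extremal subharmonic or superharmonic function to find a sharp constant goes back to Pichorides [11]. Section 5 constructs the examples. It uses the fact, familiar from the Helson–Szegő theory [10], that the arc $\{e^{i\alpha}:|\alpha|\le\theta\}$ lies within distance $\sin\theta$ of $\cos\theta$. The last section treats the uniform norm.

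**2. Primal and dual solutions.** Integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$ are taken with respect to normalized Lebesgue measure, and $n\ge1$. Throughout, we assume that

- $\phi$ is closed and convex, and the interior of its domain is $(0,\infty)$;
- $\phi$ is differentiable on $(0,\infty)$, and $\phi^*$ is differentiable on $\mathbb R$.

Thus $\phi$ is strictly convex, and $\gamma:=(\phi^*)'$ is continuous and nondecreasing, with limits $0$ at $-\infty$ and $+\infty$ at $+\infty$. Where $\gamma$ is positive, it is the inverse of $\phi'$. For $\phi_1$ we have $\gamma(v)=e^v$, and for $p>1$ we have $\gamma(v)=v_+^{1/(p-1)}$. The letter $C$ denotes positive constants independent of $n$.

The first lemma is a standard piece of duality.

**LEMMA 2.1.** *Suppose $0<\delta\le\bar x\le M$. There is exactly one $y_n\in\mathcal T_n$ for which $\gamma(y_n)$ is feasible for $(P_n)$, and $x_n=\gamma(y_n)$ is the unique optimal solution. For fixed $n,\delta,M$, the map $\bar x\mapsto y_n$ is bounded and $L_1$-continuous.*

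*Proof.* Fenchel's inequality at the points $\delta/2$ and $2M$ gives
$$\phi^*(v)-v\bar x\ge\tfrac\delta2|v|-C.$$
Hence $\int(\phi^*(y)-y\bar x)$ has a minimizer $y_n$ on $\mathcal T_n$, bounded independently of $\bar x$. Differentiating shows that $\gamma(y_n)$ is feasible.

Any feasible function $\gamma(y)$ with $y\in\mathcal T_n$ is optimal, because $\phi(x)\ge\phi(\gamma(y))+y(x-\gamma(y))$. Strict convexity makes the optimum unique. It also determines $y$, which equals $\phi'(x_n)$ on the nonempty open set where $x_n>0$. Continuity follows from boundedness and uniqueness by taking convergent subsequences. □

Let $P_r$ denote convolution with the Poisson kernel. If $L>0$ is fixed and $r=e^{-L/n}$, this kernel is comparable to $n/(1+n^2t^2)$ on $[-\pi,\pi]$. A multiple of it therefore dominates the modulus of the de la Vallée Poussin kernel, which reproduces $\mathcal T_n$. Hence

$$|y|\le C\,P_r|y|\qquad(y\in\mathcal T_n),\tag{2.2}$$

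with $C$ depending only on $L$.

**LEMMA 2.3.** *Suppose $\phi=\phi_p$, $0<\delta\le\bar x\le M$ and $1\le q<\infty$. Then, with $C$ depending only on $p,q,M$,*
$$\int x_n^{1+(p+1)q}\le C(1+\|y_n\|_q^q),\qquad \|x_n\|_\infty^{p+1}\le C(1+n^{1/q}\|y_n\|_q).$$

*Proof.* Testing $x_n-\bar x$ against translates of the Fejér kernel shows that $x_n$ has mass at most $C/n$ on any arc of length $2\pi/n$.

Put $S:=n^{-2}P_r|y_n''|$, with $r=e^{-1/n}$. Bernstein's inequality gives $\|S\|_q\le\|y_n\|_q$. For $|h|\le2\pi/n$ we have $S(t+h)\le CS(t)$, and therefore $|y_n''(t+h)|\le Cn^2S(t)$ by (2.2).

Suppose $x_n(t)=u>0$. On the side of $t$ where $hy_n'(t)\ge0$,
$$y_n(t+h)\ge\phi'(u)-Cn^2S(t)h^2\qquad(|h|\le2\pi/n).$$
Since $\phi'(u)-\phi'(u/2)$ is a positive multiple of $u^{p-1}$, we have $x_n\ge u/2$ on an arc of length $(Cn)^{-1}\min\{1,(u^{p-1}/S(t))^{1/2}\}$. Comparison with the mass bound yields
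$$x_n^{p+1}\le C(1+S).$$
Now divide $\mathbb T$ into $n$ equal arcs. On each, $S$ varies by a bounded factor. Thus $\int x_n(1+S)^q\le C\int(1+S)^q$ and $\|S\|_\infty\le Cn^{1/q}\|S\|_q$, which proves both estimates. □

**3. A superharmonic majorant.** With $\lambda=\delta/M$ and $\xi:=\pi/2-\theta$, equation (1.1) reads

$$\tan\xi-\xi=\frac{\pi\delta}{M-\delta}.\tag{3.1}$$

Arguments, logarithms and powers take their principal values.

**LEMMA 3.2.** *Let $0<\delta<M$. There is a continuous superharmonic function $h$ on $\mathbb C$, bounded on every left half-plane, such that $h(0)=\theta(\delta/M)$ and*
$$h(w)\ge\arg w\qquad\text{whenever }\delta\le\operatorname{Re}w\le M.$$

*Proof.* After scaling, we may assume $M-\delta=\pi$, so that $\delta=\tan\xi-\xi$. Put $\zeta_0:=1+i\tan\xi$, and on the upper half-plane define
$$f(\zeta):=i(\zeta-\zeta_0-\log\zeta+\log\zeta_0).$$
Then

$$\operatorname{Re}f(\zeta)=\delta+\arg\zeta-\operatorname{Im}\zeta.\tag{3.3}$$

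The map $f$ is injective, since $\operatorname{Re}f'=\operatorname{Im}(1/\zeta)<0$ on a convex domain. It tends to infinity at $0$ and at $\infty$. It takes the negative axis onto the line $\operatorname{Re}w=M$, and each of $(0,1]$ and $[1,\infty)$ onto the ray
$$\Gamma:=\{\delta+iv\mid v\ge\log|\zeta_0|\}.$$
Hence $f$ is a conformal map onto $\Omega:=\{\operatorname{Re}w<M\}\setminus\Gamma$, with $f(\zeta_0)=0$.

Let
$$R(\zeta):=(\zeta-\zeta_0)(\zeta-\bar\zeta_0)=(\zeta-1)^2+\tan^2\xi.$$
The function $f/R$ is analytic in the upper half-plane and has positive real part on $\mathbb R\setminus\{0\}$. It vanishes at infinity and grows only logarithmically at $0$. By the Phragmén–Lindelöf principle its real part is positive throughout. We can therefore define a bounded harmonic function on $\Omega$ by
$$h(f(\zeta)):=\arg\big(f(\zeta)/R(\zeta)\big).$$
It extends continuously to $\partial\Omega$, where it equals $\arg w$. Since $(f/R)(\zeta_0)=i/(2\zeta_0)$, we have $h(0)=\pi/2-\xi=\theta$.

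If $w=f(\zeta)$ has positive real part, then

$$h(w)-\arg w=-\arg R(\zeta).\tag{3.4}$$

When $\operatorname{Re}w>\delta$, (3.3) gives $\arg\zeta>\operatorname{Im}\zeta$, which forces $\operatorname{Re}\zeta<1$. Then $\operatorname{Im}R(\zeta)<0$, so (3.4) is positive. This proves the required inequality on the strip.

We next check superharmonicity across $\Gamma$. A point of $\Gamma$ other than its tip has preimages $0<\zeta_1<1<\zeta_2$, with $\zeta_2-\zeta_1=\log\zeta_2-\log\zeta_1$. Their logarithmic mean is $1$, so $\zeta_1\zeta_2\le1$. On the positive axis $|f'(\zeta)|=|\zeta-1|/\zeta$. The two normal derivatives of (3.4), directed away from $\Gamma$, thus have sum
$$\frac{2\zeta_1}{R(\zeta_1)}-\frac{2\zeta_2}{R(\zeta_2)}
=\frac{2(\zeta_2-\zeta_1)(\zeta_1\zeta_2-|\zeta_0|^2)}{R(\zeta_1)R(\zeta_2)}<0.$$
As $\arg w$ is harmonic near $\Gamma$, the distributional Laplacian of $h$ is nonpositive at these points. The tip is a removable point, since $h$ is continuous.

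Finally, put $h(w):=\arg w+M-\operatorname{Re}w$ for $\operatorname{Re}w>M$. In the strip, $h-\arg w$ is bounded and harmonic, is at most $\pi$ on the left edge, and vanishes on the right edge. It is therefore at most $M-\operatorname{Re}w$. So along the line $\operatorname{Re}w=M$, a harmonic function touches $h$ from above. This gives the super-mean-value inequality on that line. □

**4. Convergence below the critical exponents.** Only the local oscillation of the density matters. We say that $\bar x$ has *local ratio* $\lambda\in(0,1)$ if there are finitely many open sets $J_i$ covering $\mathbb T$, and numbers $M_i>0$, such that $\lambda M_i\le\bar x\le M_i$ almost everywhere on $J_i$. Fix such a density, and choose global bounds $0<\delta\le\bar x\le M$.

Let $U$ be the function in the Hardy space $H^2$ of the unit disc with $U(0)=0$ and boundary real part $\bar x-x_n$. By the moment conditions, $U$ vanishes to order at least $n+1$ at the origin. Since $\operatorname{Re}U\le M$, the Schwarz lemma applied to $U/(2M-U)$ gives

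$$|U(z)|\le\frac{2M}{e^L-1}\qquad(|z|=e^{-L/n}).\tag{4.1}$$

Put $Y:=\phi'(2M)-y_n$. There is a constant $C_0\geq 0$, depending only on $\phi,\delta,M$, with
$$Y(\bar x-x_n)\ge\tfrac\delta2|Y|-C_0.$$
Indeed, where $x_n\le\delta/2$ or $x_n\ge2M$, the two factors have the same sign and $|\bar x-x_n|\ge\delta/2$. Elsewhere both are bounded.

Regard $Y$ as a Laurent polynomial in $z=e^{it}$. Its pole is cancelled by the zero of $U$, so $W:=YU+C_0+1$ belongs to $H^2$. It satisfies

$$W(0)=C_0+1,\qquad \operatorname{Re}W\ge1+\tfrac\delta2|Y|\quad\text{on }\mathbb T.\tag{4.2}$$

**LEMMA 4.3.** *For each $\theta_1>\theta(\lambda)$ there are $L,K,n_0$ such that, if $n\ge n_0$, $|z|=e^{-L/n}$ and $|W(z)|\ge K$, then $|\arg W(z)|\le\theta_1$.*

*Proof.* Choose $0<\lambda'<\lambda$ with $\theta(\lambda')<\theta_1$. Let $h_i$ be the function of Lemma 3.2 for the bounds $\lambda'M_i$ and $M_i$, and let $C_1$ bound all the $|h_i|$ on $\{\operatorname{Re}w\le M\}$. Fix $\epsilon>0$. By (4.1), we can choose $L$ so that $|U(z)|\le M$ and all the numbers $h_i(U(z))$ and $h_i(\overline{U(z)})$ are at most $\theta(\lambda')+\epsilon$.

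Let $\nu$ be harmonic measure at $z$. For large $n$, uniformly in $z$, some $J_i$ has $\nu(J_i)\ge1-\epsilon$. Any analytic $F$ with nonnegative real part satisfies $|F|^{1/2}\le\sqrt2\operatorname{Re}F^{1/2}$, and hence
$$\int|F|^{1/2}\,d\nu\le\sqrt2\,|F(z)|^{1/2}.$$
Taking $F=M-U$, we find $N=N(\epsilon,M)$ such that $\nu\{|U|>N\}\le\epsilon$. Taking $F=1/W$, we find for any given $N'$ that $\nu\{|W|<N'\}\le\epsilon$, provided $K$ is large enough. Thus
$$G:=J_i\cap\{|U|\le N\}\cap\{|W|\ge N'\}$$
has $\nu(G)\ge1-3\epsilon$.

On $G$ we have $|Y|\ge(N'-C_0-1)/N$. We also have $x_n\le M+N$, so $Y\ge\phi'(2M)-\phi'(M+N)$. By taking $N'$ large we therefore make $Y$ large and positive on $G$. In particular, we can arrange that on $G$,
$$x_n\le(\lambda-\lambda')M_i\quad\text{and}\quad|\arg W-\arg U|\le\epsilon.$$
Then $\lambda'M_i\le\operatorname{Re}U\le M_i$ on $G$, and so $\arg W\le h_i(U)+\epsilon$ there.

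In the disc, $\arg W$ is bounded and harmonic, while $h_i(U)$ is bounded and superharmonic. Consequently
$$\begin{aligned}
\arg W(z)=\int\arg W\,d\nu&\le\int h_i(U)\,d\nu+\epsilon+3\epsilon(C_1+\pi/2)\\
&\le\theta(\lambda')+2\epsilon+3\epsilon(C_1+\pi/2).
\end{aligned}$$
For small $\epsilon$ this is at most $\theta_1$. Using $h_i(\bar U)$ gives the same bound for $-\arg W(z)$. □

**THEOREM 4.4.** *Suppose $\bar x$ has local ratio $\lambda$, and define $q_*$ and $s_*$ by* (1.2).

(i) *$y_n\to\phi'(\bar x)$ in $L_q$ for $1\le q<q_*$.*

(ii) *If $\phi=\phi_p$ with $1\le p<\infty$, then $x_n\to\bar x$ in $L_s$ for $1\le s<s_*$.*

*For fixed $\phi$, $M$, $\lambda$ and $q<q_*$, the norms $\|y_n\|_q$ are bounded uniformly over all $n$ and all $\bar x$ with $\lambda M\le\bar x\le M$.*

*Proof.* Given $1\le q<q_*$, choose $\theta_1>\theta(\lambda)$ with $q\theta_1<\pi/2$. Take $L,K,n_0$ from Lemma 4.3, and put $r=e^{-L/n}$. For $n\ge n_0$, the function $W_1:=W+K/\sin\theta_1$ satisfies $|\arg W_1|\le\theta_1$ on $|z|=r$. It has positive real part in the disc, so $W_1^q$ is analytic, and
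$$\cos(q\theta_1)\int|W_1(re^{it})|^q\le\operatorname{Re}\int W_1(re^{it})^q=W_1(0)^q.$$
By (2.2) and (4.2),
$$|Y(t)|\le C(P_r|Y|)(t)\le C\operatorname{Re}W_1(re^{it}).$$
Thus $\|y_n\|_q$ is bounded, the indices $n<n_0$ being covered by Lemma 2.1. The constants depend on $\bar x$ only through the sets $J_i$ and the stated bounds. This proves the last assertion.

By the theorem of [7] quoted in §1, $x_n\to\bar x$ in $L_1$, and so in measure. Since $y_n=\phi'(x_n)$ where $x_n>0$, we also have $y_n\to\phi'(\bar x)$ in measure. Boundedness in a slightly larger $L_q$ now gives (i). By Lemma 2.3, $(x_n)$ is bounded in $L_s$ for every $s<s_*$, and (ii) follows in the same way. □

*Example.* A continuous, strictly positive density has local ratio $\lambda$ for every $\lambda<1$. Since $\theta(\lambda)\to0$ as $\lambda\uparrow1$, its $\phi_p$-estimates converge in every $L_s$ with $s<\infty$.

**5. Divergence at the critical exponents.** Fix $0<\delta<M$, let $\theta=\theta(\delta/M)$, and put
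$$\beta:=\frac{2\theta}\pi=\frac1{q_*},\qquad k:=\sin\theta,\qquad c:=\delta+(M-\delta)\frac\xi\pi.$$
By the *square wave* we mean the function of $\tau\in\mathbb T$ equal to $M$ for $|\tau|<\xi$ and to $\delta$ elsewhere. Its mean is $c$. By (3.1), $c=(M-\delta)(\tan\xi)/\pi$, so its first Fourier coefficient is
$$(M-\delta)\frac{\sin\xi}{\pi}=ck.$$
We shall match the moments of a train of tall, narrow peaks with those of a modulated square wave.

For $\rho\ge0$ and $u>0$, define $a(\rho,u)$ and $A(\rho,u)$ by
$$\int\gamma(a+\rho\cos\tau)=u,\qquad\int\gamma(a+\rho\cos\tau)\cos\tau=uA.$$
The first integral increases strictly with $a$ once it is positive. Hence $a$ and $A$ are well defined and continuous, with $0\le A<1$ and $A(0,u)=0$.

Moreover, $A(\rho,u)\to1$ as $\rho\to\infty$. Indeed, for fixed $\tau_0\in(0,\pi)$, the mass constraint bounds $a+\rho\cos(\tau_0/2)$ above. Therefore $a+\rho\cos\tau_0\to-\infty$, and the mass outside $[-\tau_0,\tau_0]$ tends to zero.

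For $Z\in\mathbb C$, put $g_u(Z):=A(|Z|,u)\bar Z/|Z|$, with $g_u(0):=0$. This is continuous in $(u,Z)$.

**LEMMA 5.1.** *There are constants $b,b'>0$ and analytic functions $Z,H$ on $\{\operatorname{Re}\zeta>0\}$, both tending to zero as $\zeta\to0$, such that $H$ is bounded and*
$$|Z(\zeta)|\ge b|\zeta|^\beta,\qquad |g_c(Z(\zeta))-H(\zeta)|\le k-\frac{b'}{1+|\zeta|}.$$
*We may take $Z(\zeta)=\zeta^\epsilon+b\zeta^\beta$ for some $\epsilon\in(0,\beta)$.*

*Proof.* Since $1-\cos\theta<\sin\theta$, there is $\mu>0$ with $1-\cos\theta+4\mu<k$. Approximate $v\mapsto A(e^v,c)\cos\theta$ uniformly on $\mathbb R$ by a continuous function equal to $0$ near $-\infty$ and to $\cos\theta$ near $+\infty$. Convolving this with a narrow Gaussian, we obtain an entire function $F$ with
$$|F(v)-A(e^v,c)\cos\theta|<\mu\qquad(v\in\mathbb R).$$
On each horizontal strip, $F$ is bounded and uniformly continuous, and it approaches its two limits faster than any exponential.

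Put $H(\zeta):=F(\epsilon\log\zeta)$. For a sufficiently small $\epsilon\in(0,\beta)$,

$$|g_c(\zeta^\epsilon)-H(\zeta)|\le1-\cos\theta+2\mu<k-2\mu.\tag{5.2}$$

The function $H$ is bounded, tends to zero at the origin, and equals $\cos\theta+O(|\zeta|^{-1})$ at infinity.

Let $Z=\zeta^\epsilon+b\zeta^\beta$ with $0<b\le1$, and write $\alpha=\arg Z$. The two summands make an acute angle, so $|Z|\ge\max\{|\zeta|^\epsilon,b|\zeta|^\beta\}$. If $\arg\zeta\ge0$, both have arguments in $[0,\theta)$, and
$$\operatorname{Im}(e^{-i\theta}Z)\le-|\zeta|^\epsilon\sin(\theta-\epsilon\pi/2).$$
The case $\arg\zeta\le0$ is symmetric. For $|\zeta|\ge1$ we have $|Z|\le2|\zeta|^\beta$, and it follows that $\theta-|\alpha|\ge C^{-1}|\zeta|^{-\beta}$, with $C$ independent of $b$.

For large $|\zeta|$, again independently of $b$, the number $A=A(|Z|,c)$ is at least $\max\{\frac12,\cos2\theta\}$. Then
$$\begin{aligned}
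|g_c(Z)-\cos\theta|^2&=k^2-(1-A)(A-\cos2\theta)-2A\cos\theta\,(\cos\alpha-\cos\theta)\\
&\le k^2-C^{-1}|\zeta|^{-\beta}.
\end{aligned}$$
Since $\beta<1$, there is an $R_0$ independent of $b$ such that $|g_c(Z)-H|\le k-|\zeta|^{-1}$ for $|\zeta|\ge R_0$. By (5.2), a small enough $b$ gives $|g_c(Z)-H|\le k-\mu$ for $|\zeta|\le R_0$. □

**LEMMA 5.3.** *For $1\le q<\infty$, $\rho\ge0$ and $a=a(\rho,c)$, we have $\int|a+\rho\cos\tau|^q\ge(\rho/2)^q$. If $\phi=\phi_p$, then also, with $C$ independent of $\rho$,*
$$\int\gamma(a+\rho\cos\tau)^{1+(p+1)q}\ge C^{-1}\rho^q.$$

*Proof.* The first Fourier coefficient of $a+\rho\cos\tau$ is $\rho/2$, which proves the first claim. For the second, by Hölder's inequality it suffices to place half the mass in an arc of length at most $C\rho^{-1/(p+1)}$.

For $p=1$ this holds because the density is proportional to $e^{-\rho(1-\cos\tau)}$. For $p>1$, let $[-\tau_0,\tau_0]$ be its support. The density is at least $C^{-1}(\rho\tau_0^2)^{1/(p-1)}$ on $|\tau|\le\tau_0/2$. Its mass is $c$, so $\rho\tau_0^{p+1}\le C$. □

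Let $\mathcal X$ be the set of continuous functions from $\mathbb T\setminus\{0\}$ to $[\delta,M]$, with the topology of locally uniform convergence. This space is completely metrizable, and convergence in it implies convergence in $L_1$.

**THEOREM 5.4.** *Define $q_*$ and $s_*$ by* (1.2), *with $\lambda=\delta/M$. For all $\bar x$ in a dense $G_\delta$ subset of $\mathcal X$,*
$$\sup_n\|y_n\|_{q_*}=\infty.$$
*If $\phi=\phi_p$ with $1\le p<\infty$, the subset can be chosen so that also $\sup_n\|x_n\|_{s_*}=\infty$.*

*Proof.* By Lemma 2.1, the set of $\bar x$ for which a given one of these suprema exceeds a given number is open. By Baire's theorem, it is enough to show that each such set is dense. For this it suffices to approximate functions $x_0$ that are continuous on $\mathbb T$, take values in $(\delta,M)$, and equal $c$ on an arc $J$ about $0$. We may shrink $J$ at will, so we need only approximate $x_0$ uniformly outside $J$.

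For $\sigma,\eta\in(0,1]$, put
$$\zeta(t):=\frac{\sigma}{1+\eta-e^{it}}.$$
Regard the functions $Z,H$ of Lemma 5.1 as functions of $t$ through $\zeta(t)$. They are continuous and have only nonnegative frequencies. On $\mathbb T^2$ define
$$V(t,\tau):=a(|Z|,x_0)+\operatorname{Re}(\bar Ze^{i\tau}),\qquad X:=\gamma(V).$$
As a function of $\tau$, $X$ has mean $x_0(t)$ and first Fourier coefficient $x_0g_{x_0}(Z)$. Set
$$m(t):=x_0g_{x_0}(Z)-ce^{it}H.$$

We have $|1-e^{it}|\le\min\{2,\sigma/|\zeta|\}$, and $H$ is bounded and tends to zero at $\zeta=0$. Hence $|1-e^{it}||H|<b'/(1+|\zeta|)$ for all small $\sigma$, whatever the values of $t$ and $\eta$. Lemma 5.1 then gives

$$|m|<ck\quad\text{wherever }x_0=c.\tag{5.5}$$

Outside $J$, $m$ tends to zero as $\sigma\to0$, uniformly in $t$ and $\eta$. Fix $\sigma$ so small that (5.5) holds and that, outside $J$, the quantity $2M|m|/(ck)$ is less than both the desired approximation error and the distance from $x_0$ to $\{\delta,M\}$.

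Now let $\eta\to0$. Since $\beta q_*=1$,
$$\int_J|Z|^{q_*}\ge b^{q_*}\int_J|\zeta|\to\infty.$$
By Lemma 5.3 we can fix $\eta$ so that $\iint|V|^{q_*}$ is as large as we please. When $\phi=\phi_p$, the same holds for $\iint X^{s_*}$.

Since $\max|m|<ck$, some Fejér mean $B$ of the square wave has first coefficient $ck'>\max|m|$, with $k'\ge k/2$. Define
$$\bar X(t,\tau):=x_0(t)+\frac{|m(t)|}{ck'}\big(B(\tau+\arg m(t))-c\big),$$
the last term being zero where $m=0$. This real function is continuous. Over $J$ it is a convex combination of $c$ and a value of $B$, with positive weight on $c$. Outside $J$ it differs from $x_0$ by at most $2M|m|/(ck)$. Its values therefore lie in a compact subset of $(\delta,M)$.

As a function of $\tau$, the difference $\Delta:=X-\bar X$ has mean zero and first coefficient $ce^{it}H$. Thus the coefficient of $e^{i(lt+j\tau)}$ in $\Delta$ vanishes in each of the cases

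$$j=0;\qquad j=1,\ l\le0;\qquad j=-1,\ l\ge0.\tag{5.6}$$

Let $V_1$ and $\Delta_1$ be the double Fejér means of $V$ and $\Delta$, of a large order $d$. For $n>d$, define
$$y(t):=V_1(t,nt),\qquad \bar x(t):=\gamma(y(t))-\Delta_1(t,nt).$$
Since $\bar Z$ has only nonpositive frequencies, $y\in\mathcal T_n$. By (5.6), every frequency of $\Delta_1(t,nt)$ lies outside $[-n,n]$.

For large $d$, the function $\bar x(t)$ is uniformly close to $\bar X(t,nt)$, independently of $n$. It therefore belongs to $\mathcal X$ and approximates $x_0$ outside $J$. Lemma 2.1 now identifies its solutions as $y_n=y$ and $x_n=\gamma(y)$.

Finally, $\int G(t,nt)\to\iint G$ as $n\to\infty$, for any continuous $G$ on $\mathbb T^2$. Taking first $d$ and then $n$ large makes $\int|y_n|^{q_*}$ arbitrarily close to $\iint|V|^{q_*}$. When $\phi=\phi_p$, it likewise makes $\int x_n^{s_*}$ close to $\iint X^{s_*}$. This proves density. □

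*Note.* Theorems 4.4 and 5.4 together give the equivalences stated in §1. For $p=2$ they measure the cost of imposing nonnegativity on least squares estimation. Over the class $\delta\le\bar x\le M$, the range of convergence shrinks from all finite $s$ to $s<1+3q_*$, although the unknown density itself stays away from the constraint.

**6. Growth in the uniform norm.** For the Boltzmann–Shannon entropy, the construction is explicit enough to let $\eta$ depend on $n$.

**THEOREM 6.1.** *Suppose $\phi=\phi_1$ and $0<\delta<M$, and let $\theta=\theta(\delta/M)$. Then, as $n\to\infty$,*
$$\sup\{\|x_n\|_\infty\mid\delta\le\bar x\le M\}=n^{\theta/\pi+o(1)}.$$

*Proof.* Lemma 2.3 and Theorem 4.4 bound the supremum by $Cn^{1/(2q)}$ for each $q\in[1,q_*)$. This is the upper estimate.

For the lower estimate, choose $\delta<\delta'<M'<M$, and use the notation of §5 for the pair $\delta',M'$. Take $x_0\equiv c$, fix $\sigma$ so that (5.5) holds, and let $\eta=(\log n)^2/n$. Write $Z=\rho e^{i\alpha}$. In terms of the modified Bessel functions $I_j$,
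$$V=\log c-\log I_0(\rho)+\operatorname{Re}(\bar Ze^{i\tau}),$$
$$X=c+2\operatorname{Re}\sum_{j\ge1}c_je^{ij\tau},\qquad c_j:=c\,\frac{I_j(\rho)}{I_0(\rho)}e^{-ij\alpha}.$$

For $|\operatorname{Im}t|\le\eta/4$ we have $\operatorname{Re}\zeta>0$ and $|\zeta'/\zeta|\le3/\eta$. The formula for $Z$ then gives $|(\log Z)'|\le6/\eta$. Hence $\log\rho$ and $\alpha$ extend analytically to $|\operatorname{Im}t|\le\eta/8$, with imaginary parts of modulus at most $3/4$. On this strip, $\rho$ and $Z$ are $O(1/\eta)$.

In the sector $|\arg\rho|\le\pi/4$, the function $I_0$ has no zeros and is asymptotic to $e^\rho/\sqrt{2\pi\rho}$. Also $|I_j(\rho)|\le I_0(\operatorname{Re}\rho)$. So on the strip, $\log I_0(\rho)=O(1/\eta)$ and $|c_j|\le Ce^j$.

Let $\Pi_n$ denote the $n$th Fourier partial sum, and put $y:=\Pi_n[V(t,nt)]$. By analyticity in the strip, and because $Z$ has only nonnegative frequencies,
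$$\|y-V(t,nt)\|_\infty=O(\eta^{-2}e^{-n\eta/8}).$$
For $j\ge2$, the Fourier coefficients of $c_je^{ijnt}$ with index in $[-n,n]$ are $O(e^je^{-(j-1)n\eta/8})$. The quantity $e^{-n\eta/8}$ decays faster than any power of $n$, while $X\le C\sqrt{1+\rho}$ for real $t$. Therefore
$$E_n:=\Pi_n\big[e^y-c-2\operatorname{Re}(c_1e^{int})\big]$$
tends uniformly to zero.

Fix a trigonometric polynomial $B$ with mean $c$, first coefficient exactly $ck$, and values in $(\delta,M)$. A high Fejér mean of the square wave for $\delta',M'$, with its first harmonic restored, will do. Write
$$c+\frac{|m|}{ck}\big(B(\tau+\arg m)-c\big)=c+2\operatorname{Re}\sum_{j=1}^{d}m_je^{ij\tau},$$
so that $m_1=m$. By (5.5), this function takes its values in the range of $B$.

Each $m_j$ is a fixed Lipschitz function of $m$. Since $m=c_1-ce^{it}H$ is bounded and analytic in the strip, $m_j$ has Lipschitz constant $O(1/\eta)$ on $\mathbb T$. Jackson's theorem supplies complex trigonometric polynomials $\tilde m_j$ of degree less than $n$ with $\|m_j-\tilde m_j\|_\infty=O(1/(n\eta))$, which tends to zero. For large $n$, the function
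$$\bar x:=c+2\operatorname{Re}\Big(me^{int}+\sum_{j=2}^d\tilde m_je^{ijnt}\Big)+E_n$$
therefore lies between $\delta$ and $M$.

The terms $\tilde m_je^{ijnt}$ and $(c_1-m)e^{int}$ have only frequencies greater than $n$. Thus $\Pi_n\bar x=\Pi_ne^y$, and $x_n=e^y$ by Lemma 2.1. Since $\alpha(0)=0$ and $\rho(0)\ge b(\sigma/\eta)^\beta$,
$$x_n(0)\ge C^{-1}\rho(0)^{1/2}\ge C^{-1}\big(n/\log^2n\big)^{\theta(\delta'/M')/\pi}.$$
Letting $\delta'\downarrow\delta$ and $M'\uparrow M$ completes the proof. □
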